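\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Additive Price of Privacy in Pliable Index Coding with Random Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private Pliable Index CODing (PICOD), a sender must let each of $n$ users decode exactly $t$ new messages and reveal nothing about any other individual message that the user lacks. Known bounds concern special structures, chiefly circular side information with $t=1$. This paper treats unstructured side information: each user holds each of $m$ messages independently with probability $p$. We assume $n\to\infty$, $n\le m\le n^{1/\eta}$, $n^{-1/2+\eta}\le p\le1/2$ and $t\le n^{1-\eta}$, for a fixed $\eta>0$.

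With high probability the problem is feasible, and the optimal length over all codes exceeds $t$ by $1/p+\sqrt{tp}$, up to a factor polylogarithmic in $n$. The cost of privacy is therefore paid once, and not once per message. When $tp\le n^{-\eta}$ the optimum is $t+\Theta(1/p)$, against $t+O(1)$ without privacy. When $tp^3\ge\ln^{30}n$ it is $t+\Theta(\sqrt{tp\ln n})$. If in the latter case also $p\to0$ and $t=n^{o(1)}$, it is $t+(1+o(1))\sqrt{8tp\ln n}$, both with and without privacy. The codes are vector linear, with zero error and zero leakage, and they require very long messages.
\end{abstract}

\section{Introduction}

\paragraph{Pliable Index Coding (PICOD)}
In Index Coding (IC), a sender broadcasts to users who hold some of its messages and ask for specified others~\cite{BBJK}. In PICOD, introduced by Brahma and Fragouli~\cite{BF}, any $t$ new messages satisfy a user, and the sender picks them. Song and Fragouli showed that $O(t\log n+\log^2n)$ transmissions always suffice for $n$ users, and that for $t=1$ and random side information of constant density the best scalar linear code has length $\Theta(\log n)$~\cite{SF}. Liu and Tuninetti found the information theoretic optimum for several symmetric families~\cite{LTtight}.

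\paragraph{Private PICOD}
A provider who is paid for $t$ messages does not want to release more. For IC, the protection of individual messages was studied against an eavesdropper in~\cite{DSC}, and against the users themselves in~\cite{NRM,LSAS}. Sasi and Rajan constructed PICOD codes for circular side information in which every user decodes exactly one message~\cite{SR}.

The closest work to ours is by Liu and Tuninetti~\cite{LT}. They defined private PICOD for every $t$, and analyzed $t=1$ when the side information sets are circular intervals of $s$ out of $m$ messages. Some of these instances are infeasible. For the feasible ones with $s<m/2$ in which all $m$ intervals occur, they showed that scalar linear codes need about $m/(2s)$ transmissions, although two suffice without privacy. Decentralized versions are studied in~\cite{LTdec,LTlin,PBKS}, and other side information structures are named as a direction for further work in~\cite{LTlin}.

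These results leave open whether a cost of order $m/s$ is caused by privacy itself, or by the circular structure and the restriction on the code. They also do not say whether that cost recurs for each of the $t$ messages.

\paragraph{Contributions and Paper Organization}
We answer both questions for random side information of density $p$, which plays the role of $s/m$, in the parameter range~\eqref{eq:range}. Every code, linear or not, needs $t+\Omega(1/p)$ transmissions. Up to polylogarithmic factors this one additive payment suffices, together with a term of order $\sqrt{tp}$ that is present even without privacy. In two regimes the bounds on the excess over $t$ match up to constants, and in part of one of them the constants agree as well.

The main tool is a linear code that delivers a secret to an arbitrary set of users. It uses ordinary messages as pads and keeps the pads private too. Running one copy of a scheme for every labeling, and pairing the copies, is an idea from amortized conditional disclosure of secrets~\cite{AARV,AA}. There the receiver has exactly one input per server, and the pads need no protection. We meet our two additional requirements by percolation just below criticality on a graph of large girth, followed by coding in the spirit of~\cite{OW} to remove the remaining leakage.

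Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the result. Section~\ref{sec:proof} proves it, using propositions whose proofs are in the Appendices. Section~\ref{sec:concl} lists what remains open.

\section{System Model}
\label{sec:model}

We use the private PICOD$(t)$ model of~\cite{LT}. A sender has independent uniform messages $w_1,\dots,w_m$ of $\kappa$ bits each. For $S\subseteq[m]$ write $W_S=(w_i:i\in S)$. User $j\in[n]$ \emph{holds} $W_{A_j}$ and \emph{lacks} the other messages. The sets $A_j$ are known to everyone, and there are no shared keys.

The sender chooses sets $D_j\subseteq[m]\setminus A_j$ with $|D_j|=t$, and broadcasts a function $X$ of the messages that has at most $\kappa\ell$ bits. Put $F_j=A_j\cup D_j$. The code is \emph{$\epsilon$-valid} if each user $j$ recovers $W_{D_j}$ from $(X,W_{A_j})$ with error probability at most $\epsilon$, and
\begin{equation}
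H(w_i\mid X,W_{A_j})\ge(1-\epsilon)\kappa\quad\text{for all }i\notin F_j.
\label{eq:privacy}
\end{equation}
A length $\ell$ is \emph{achievable} if for every $\epsilon>0$ an $\epsilon$-valid code exists for some $\kappa$. The infimum of the achievable lengths is $\ell^\star$, and the instance is \emph{feasible} if $\ell^\star<\infty$.

In a \emph{vector linear} code each message is a vector over a finite field $\F$ of characteristic two, and $X$ is $\F$-linear. A linear combination of transmitted symbols \emph{involves} $w_i$ if some coordinate of $w_i$ has a nonzero coefficient in it. For such a code, \eqref{eq:privacy} holds for $(j,i)$ with $\epsilon=0$ unless some combination involves $w_i$ and no other message outside $A_j$.

\subsection{Random Side Information}
We let the events $\{i\in A_j\}$ be independent with probability $p$, as in~\cite{SF}. The code is chosen after the sets are drawn. Fix $\eta\in(0,1/2)$ and let $n\to\infty$, with $m,p,t$ depending on $n$ so that
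\begin{equation}
n\le m\le n^{1/\eta},\quad n^{-\frac12+\eta}\le p\le\tfrac12,\quad 1\le t\le n^{1-\eta}.
\label{eq:range}
\end{equation}
Implied constants depend only on $\eta$, and \emph{w.h.p.} means with probability $1-o(1)$. We write $q=1-p$ and $L=\lceil\ln n\rceil$.

\section{Main Result}
\label{sec:main}

\begin{thm}
\label{thm:main}
Under~\eqref{eq:range}, w.h.p.\ the private PICOD$(t)$ with random side information is feasible, and
\begin{align}
\ell^\star&\ge t+\frac1{66p},\label{eq:low1}\\
\ell^\star&\le t+(1+o(1))\sqrt{8tp\ln n}+O\Big(\frac{\ln^{15}n}{p}\Big).\label{eq:up1}
\end{align}
Moreover, the following hold w.h.p.
\begin{itemize}
\item If $tp\le n^{-\eta}$, then
\begin{equation}
\ell^\star\le t+O(1/p).\label{eq:up2}
\end{equation}
\item If $tp\ge\ln^8n$, then
\begin{equation}
\ell^\star\ge t+(1-p-o(1))\sqrt{8tp\ln(n/t)},\label{eq:low2}
\end{equation}
and this bound remains true when~\eqref{eq:privacy} is dropped.
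\end{itemize}
The upper bounds are achieved by vector linear codes with $\epsilon=0$. The lower bounds apply to all codes.
\end{thm}

Throughout~\eqref{eq:range}, the excess $\ell^\star-t$ is thus within a polylogarithmic factor of $1/p+\sqrt{tp}$. We note three consequences.

\emph{Few requests.} If $tp\le n^{-\eta}$, then $\ell^\star=t+\Theta(1/p)$. Without privacy, $t+O(1)$ uncoded messages suffice. The order $m/s$, found in~\cite{LT} for scalar linear codes and circular sets, is here the information theoretic price of privacy for almost all instances.

\emph{The transition.} If $tp\to0$ then $\ell^\star/t\to\infty$, and if $tp\ge\ln^{16}n$ then $\ell^\star/t\to1$. Privacy becomes free to first order once $t$ exceeds $1/p$ by a polylogarithmic factor.

\emph{Many requests.} If $tp^3\ge\ln^{30}n$, the last term of~\eqref{eq:up1} is negligible and $\ell^\star=t+\Theta(\sqrt{tp\ln n})$. If in addition $p\to0$ and $t=n^{o(1)}$, then
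\[
\ell^\star=t+(1+o(1))\sqrt{8tp\ln n},
\]
and the optimum without privacy has the same expansion.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Section~\ref{sub:tool} states the delivery tool. Section~\ref{sub:ach} proves~\eqref{eq:up1} and~\eqref{eq:up2}, and Section~\ref{sub:conv} proves~\eqref{eq:low1} and~\eqref{eq:low2}. In statements about random instances, $n$ is taken large.

\subsection{Private Delivery of Secrets}
\label{sub:tool}

The following proposition, proved in Appendix~\ref{app:code}, makes no randomness assumption. Let $\varepsilon_0=2^{-26}$ and $C=2^{22}\varepsilon_0^{-5}$.

\begin{prop}
\label{prop:deliver}
Let $P\subset[m]$ be a set of \emph{pad} messages, and let $B_j=A_j\cap P$. Let $k\ge6$, $r\ge1$ and $s$ be integers with $Ck^6r\le s<m$, and let $0<\rho<1$. Suppose that for all $j\ne l$
\begin{equation}
\begin{gathered}
(1-1/k)s\le|B_j|\le s,\\
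|B_j\cap B_l|+1\le\rho s,\qquad 4nk\rho^k\le\varepsilon_0.
\end{gathered}
\label{eq:hyp}
\end{equation}
Let $J_1,\dots,J_r\subseteq[n]$. Then there is an $N$ such that, for messages in $\F^N$ with $\F$ large enough, and for any linear functions $\sigma_1,\dots,\sigma_r\in\F^N$ of $W_{[m]\setminus P}$, some vector linear code of length at most $Ck^6rm/s$ has these properties for every user $j$.
\begin{enumerate}
\item If $j\in J_a$, then user $j$ decodes the \emph{secret} $\sigma_a$.
\item A combination of transmitted symbols that involves at most one message of $P\setminus B_j$ is a linear function of $W_{B_j}$ and $(\sigma_a:j\in J_a)$.
\end{enumerate}
\end{prop}

For the random instance, let $P$ be the last $\lfloor m/2\rfloor$ messages and $\mu=p|P|$. Then $\mu\ge\sqrt n$ and $p\mu\ge n^{2\eta}/3$. By the Chernoff bound, w.h.p.\ all $|B_j|$ lie within $(1\pm n^{-1/5})\mu$ and all $|B_j\cap B_l|$ are at most $1.1p\mu$. Hence~\eqref{eq:hyp} holds with
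\[
s=\lceil(1+n^{-1/5})\mu\rceil,\quad\rho=\sqrt p,\quad k=6+\Big\lceil\frac{4\ln n}{\ln(1/p)}\Big\rceil.
\]
Here $k=O(L)$ and $m/s\le3/p$. So any $r\le n^{1/3}$ secrets can be delivered with
\begin{equation}
O(k^6r/p)\label{eq:cost}
\end{equation}
transmissions.

\subsection{Achievability}
\label{sub:ach}

Delivering all $t$ messages as secrets would cost at least order $t/p$ in~\eqref{eq:cost}. Instead, everyone decodes a common set, which leaves each user slightly short of $t$. The shortfall is made up from blocks of messages. Almost all equations of a block are public, and only the last few are secrets.

For a set $Y$ of messages, assign distinct nonzero elements $z_i\in\F$ to $i\in Y$. The \emph{$a$-th check} of $Y$ is $\sum_{i\in Y}z_i^{a-1}w_i$. A user who lacks at most $a$ messages of $Y$ recovers them from the first $a$ checks. We also use Bernstein's inequality: a binomial variable $Z$ of variance at most $v$ satisfies
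\begin{equation}
\Pr\big[|Z-\E Z|>\sqrt{2vx}+x\big]\le2\mathrm{e}^{-x}.
\label{eq:bern}
\end{equation}

\subsubsection{General case}
The sets below are disjoint, lie outside $P$, and are fixed before the $A_j$ are drawn. Their total size is $o(m)$.

\emph{Common set.} Put $x=\ln n+\ln\ln n$, $\zeta=\sqrt{2tpx}+x$ and
\[
\delta=2\zeta+1=(1+o(1))\sqrt{8tp\ln n}+O(L).
\]
Take a set $K$ of $\max\{0,\lfloor(t-\zeta)/q\rfloor\}$ messages and send its first $t$ checks. By~\eqref{eq:bern}, w.h.p.\ every \emph{deficit} $t-|K\setminus A_j|$ lies in $[0,\delta]$. All users then decode $K$.

\emph{Blocks.} A block of \emph{value} $b$ consists of $\lceil b/q\rceil$ messages. We use the values $L^2,2L^2,4L^2,\dots,b^*$, where $b^*$ is the first one that is at least $\delta/L$. Thus $b^*\le2\delta/L+L^2$. Put
\[
\tau(b)=\lceil3\sqrt{bpL}+3L\rceil\le b/5.
\]
Take $g=\lceil\delta/(b^*-\tau(b^*))\rceil$ blocks of value $b^*$, and three blocks of each smaller value. There are $O(L)$ blocks. By~\eqref{eq:bern} with $x=2L$, w.h.p.\ every user lacks between $b-\tau(b)$ and $b+\tau(b)$ messages of every block of value $b$. The first $b-\tau(b)-1$ checks of such a block are sent publicly. Its next $2\tau(b)+1$ checks are secrets for the users to whom the block is assigned.

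\emph{Single messages.} Take $4L^2$ further messages. W.h.p.\ every user lacks at least $1.2L^2$ of them. Each is a secret for the users to whom it is assigned.

\emph{Assignment.} For user $j$, scan the blocks in order of decreasing value. If the number of messages that $j$ lacks in the current block is at most the remaining deficit, assign the block to $j$ and subtract this number from the deficit.

After the blocks of value $b$, the remaining deficit is below $1.2b$. This is clear if one of them was skipped. If none was skipped, the deficit is exhausted: the blocks of value $b^*$ supply at least $\delta$ messages, and three blocks of a smaller value $b$ supply at least $2.4b$, which by induction covers what was left. The final remainder is below $1.2L^2$, and we fill it exactly with single messages that $j$ lacks. Each user now decodes a set $D_j$ of exactly $t$ new messages.

\emph{Privacy.} Let $i\notin F_j$, and consider a combination of all transmitted symbols that involves only messages in $A_j\cup\{i\}$. Public checks involve no pads. By property~2 of Proposition~\ref{prop:deliver}, the combination is therefore a linear function of $W_{B_j}$, the secrets of user $j$, and the public checks. It can involve $w_i$ only if $i$ is in a block not assigned to $j$, say of value $b$. Its part on that block is then a combination of $b-\tau(b)-1$ public checks. This part vanishes on the other messages of the block that $j$ lacks, and there are at least $b-\tau(b)-1$ of them. Since Vandermonde matrices are invertible, the part is zero. Hence~\eqref{eq:privacy} holds with $\epsilon=0$.

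\emph{Length.} The number of public checks is at most
\[
t+\delta+4b^*=t+\delta+O(\delta/L+L^2).
\]
Since $g\le2\delta/b^*+1$ and $\delta/b^*\le L$, the number of secrets is
\[
r=O\big(g\sqrt{b^*pL}+L^2\big)=O\big(L\sqrt{\delta p}+L^2\big).
\]
This is at most $n^{1/4+o(1)}$, so~\eqref{eq:cost} applies. The secrets cost
\[
O\big(L^7\sqrt{\delta/p}+L^8/p\big)=O\big(\delta/L+L^{15}/p\big),
\]
by the inequality of arithmetic and geometric means. This proves feasibility and~\eqref{eq:up1}.

\subsubsection{Case $tp\le n^{-\eta}$}
Let $a=\lceil2/\eta\rceil$. Use a common set of $t$ messages, $2a$ single messages, and no blocks. A given user holds at least $a$ messages of one of these two sets with probability at most $(tp)^a+(2ap)^a=O(n^{-2})$. So w.h.p.\ every deficit is below $a$ and can be filled with single messages. Privacy follows as before. Now $r=2a$ and $k\le7+4/\eta$, so~\eqref{eq:cost} gives~\eqref{eq:up2}.

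\subsection{Converse}
\label{sub:conv}

Let $\ell$ be achievable. Take codes with $\epsilon\to0$, and pass to a subsequence along which the sets $D_j$ are constant and
\[
\nu(S)=\lim I(W_S;X)/\kappa
\]
exists for all $S\subseteq[m]$. This is a form of the polymatroid used in~\cite{LSAS}. We have $0\le\nu\le\ell$. For $i\notin S$, the increment $\nu(S\cup\{i\})-\nu(S)$ is the limit of $1-H(w_i\mid X,W_S)/\kappa$. Hence increments are nonnegative and do not decrease when $S$ grows. Fano's inequality and~\eqref{eq:privacy} give
\begin{align}
\nu(S\cup\{d\})&=\nu(S)+1&&(A_j\subseteq S,\ d\in D_j\setminus S),\label{eq:dec}\\
\nu(F_j\cup\{i\})&=\nu(F_j)&&(i\notin F_j).\label{eq:priv}
\end{align}
In particular $\nu(F_j)\ge t$.

W.h.p.\ every message is held by between $0.9pn$ and $1.1pn$ users. Let $\alpha_i$ be the fraction of users with $i\in D_j$, and $\beta_i$ the fraction with $i\notin F_j$. Then $\alpha_i+\beta_i\ge0.45$ and $\sum_i\alpha_i=t$. In this subsection we put $K=\{i:\alpha_i\ge\beta_i\}$, so that
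\begin{equation}
\alpha_i\ge\tfrac15\ (i\in K),\quad\beta_i\ge\tfrac15\ (i\notin K),\quad|K|\le5t.
\label{eq:K}
\end{equation}

\subsubsection{The bound~\eqref{eq:low1}}
The next proposition, proved in Appendix~\ref{app:conv}, holds for every instance. It plays the role of~\cite[Prop.~2]{LT}, but assumes neither linearity nor disjoint side information.

\begin{prop}
\label{prop:spread}
Let $l$ be a user, and let $J\ne\emptyset$ be a set of users with $D_j\not\subseteq F_l$ for all $j\in J$. If every message outside $F_l$ is held by at most $\pi|J|$ users of $J$, where $\pi>0$, then $\ell\ge t+1/(4\pi)$.
\end{prop}

We need two more properties that hold w.h.p. First, any two messages have at most $1.1p^2n$ common holders, because $p^2n\ge n^{2\eta}$. Second, for every set $Y$ of at most $5t$ messages and every $a\ge1$, at most $2n/3$ users hold exactly $a$ messages of $Y$.

To see the second, let $P_a$ be the probability that one user does so. If $a=|Y|$, then $P_a\le1/2$. If $1\le a<|Y|$, then $P_a^2\le4P_{a-1}P_{a+1}$, so $P_a\le P_{a-1}+P_{a+1}$ and again $P_a\le1/2$. Hoeffding's inequality bounds the failure probability by $\mathrm{e}^{-n/18}$, and there are only $\mathrm{e}^{o(n)}$ pairs $(Y,a)$.

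\emph{Case $K\not\subseteq F_l$ for some $l$.} Pick $i\in K\setminus F_l$ and let $J$ be the set of users who decode $i$. Then $|J|\ge n/5$, and Proposition~\ref{prop:spread} applies with $\pi=5.5p$.

\emph{Case $K\subseteq F_l$ for all $l$.} Then $|K\setminus A_j|\le t$ for all $j$. Call $j$ \emph{short} if the inequality is strict. If $|K|<t$, all users are short. If $|K|>t$, a user who is not short holds exactly $|K|-t$ messages of $K$, so at least $n/3$ users are short. In both situations let $J'$ be the set of short users. If $|K|=t$, let $J'$ be the set of holders of one fixed message of $K$, all of whom are short. In every situation, a message outside $K$ is held by at most $3.3p|J'|$ users of $J'$.

Each $j\in J'$ decodes some $d_j\notin K$. By~\eqref{eq:K}, $d_j\notin F_l$ for at least a fifth of the users $l$. So for some $l$ the set $J=\{j\in J':d_j\notin F_l\}$ has size at least $|J'|/5$, and Proposition~\ref{prop:spread} applies with $\pi=16.5p$. This proves~\eqref{eq:low1}.

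\subsubsection{The bound~\eqref{eq:low2}}
This argument does not use~\eqref{eq:priv}. Put $\xi=\ell-t$. We may assume $\xi\le\sqrt{8tp\ln n}=o(t)$. Adding $D_l\setminus F_j$ to $F_j\cup A_l$ and using~\eqref{eq:dec} gives the following case of the acyclic bound of~\cite{BBJK}:
\begin{equation}
|D_l\setminus F_j|\le\xi\quad\text{for all }j,l.
\label{eq:pair}
\end{equation}
Averaging over either user gives $\sum_{i\notin F_j}\alpha_i\le\xi$ and $\sum_{i\in D_j}\beta_i\le\xi$. By~\eqref{eq:K}, every user $j$ satisfies
\begin{equation}
|K\setminus F_j|\le5\xi,\qquad|D_j\setminus K|\le5\xi.
\label{eq:close}
\end{equation}
We also have the identity
\begin{equation}
|K\setminus A_j|=t+|K\setminus F_j|-|D_j\setminus K|.
\label{eq:id}
\end{equation}
In particular $t/2\le|K|\le5t$.

Fix $\vartheta\in(0,1)$, and for $Y\subseteq[m]$ put
\[
z(Y)=(1-\vartheta)\sqrt{2|Y|pq\ln(n/t)}.
\]
The following two properties hold w.h.p.
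\begin{enumerate}
\item[(P1)] Whenever $t/2\le|Y|\le5t$, at least $L^4$ users lack at least $q|Y|+z(Y)$ messages of $Y$, and at least $L^4$ users lack at most $q|Y|-z(Y)$.
\item[(P2)] For every set of $L^4$ users, all but at most $L^4$ messages are lacked by a fraction within $1/L$ of $q$ of these users.
\end{enumerate}
For (P1), we use the de Moivre--Laplace estimate~\cite[Ch.~1]{Bol}: a binomial variable of variance $v$ has each tail beyond $x\sqrt v$ of probability $\exp(-(1+o(1))x^2/2)$, if $x\to\infty$ and $x=o(v^{1/6})$. Here $v\ge(\ln^8n)/4$ and $x=\Theta(\sqrt L)$. The expected number of users in each tail is therefore at least $n(t/n)^{1-\vartheta}\ge tn^{\eta\vartheta}$. Fewer than half that many occur with probability at most $\exp(-tn^{\eta\vartheta}/8)$, and there are $\exp(O(tL))$ sets $Y$. By Hoeffding's inequality, (P2) fails with probability at most $(2nm\,\mathrm{e}^{-2L^2})^{L^4}$.

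Apply (P1) to $K$. Let $J^+$ be $L^4$ users in the upper tail, and $J^-$ be $L^4$ users in the lower tail. For a user in $J^-$, \eqref{eq:close} and~\eqref{eq:id} give $q|K|\ge t-5\xi=(1-o(1))t$.

Define $\alpha_i^\pm$ and $\beta_i^\pm$ as before, but within $J^\pm$. Then $q_i^\pm=\alpha_i^\pm+\beta_i^\pm$ is the fraction of $J^\pm$ that lacks $i$. Averaging~\eqref{eq:id} over each group and subtracting, we get
\begin{equation}
2z(K)\le\sum_{i\in K}(\beta_i^+-\beta_i^-)+\sum_{i\notin K}(\alpha_i^--\alpha_i^+).
\label{eq:spread}
\end{equation}
Averaging~\eqref{eq:pair} over $j\in J^+$ and $l\in J^-$ gives $\xi\ge\sum_i\beta_i^+\alpha_i^-$. Each term can be bounded in two ways:
\begin{align*}
\beta_i^+\alpha_i^-&=\beta_i^+(q_i^--\beta_i^-)\ge q_i^-\beta_i^+-q_i^+\beta_i^-,\\
\beta_i^+\alpha_i^-&=(q_i^+-\alpha_i^+)\alpha_i^-\ge q_i^+\alpha_i^--q_i^-\alpha_i^+.
\end{align*}
Use the first for $i\in K$ and the second for $i\notin K$, and then replace every $q_i^\pm$ by $q$. By~\eqref{eq:close}, the numbers that multiply the $q_i^\pm$ have absolute values summing to at most $20\xi$. By (P2), the replacement changes the total by at most $20\xi/L+4L^4$. With~\eqref{eq:spread} this yields
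\[
(1+20/L)\,\xi+4L^4\ge2q\,z(K).
\]
Finally, $L^4=o(z(K))$, $q|K|\ge(1-o(1))t$, and $\vartheta$ is arbitrary. This proves~\eqref{eq:low2}.

\section{Conclusion}
\label{sec:concl}

For random side information in the range~\eqref{eq:range}, the optimal private length is $t$ plus an excess of $1/p+\sqrt{tp}$, up to a polylogarithmic factor in the excess. The order of the excess is determined when $tp\le n^{-\eta}$ and when $tp^3\ge\ln^{30}n$.

Between these regimes a polylogarithmic gap remains, notably for $t=1$ and constant $p$. For constant $p$, our two second order coefficients differ by at least a factor $1-p$. The result is asymptotic: the constant $C$ and the message length are very large, and it would be useful to know whether short messages can achieve the same orders.

\appendices

\section{Proof of Proposition~\ref{prop:deliver}}
\label{app:code}

We consider graphs whose edges are divided into \emph{ground} edges $E_0$, \emph{secret} edges $E_*$, and \emph{pad} edges $E_i$ for $i\in P$. For $O\subseteq P$, the subgraph $G[O]$ keeps $E_0$, $E_*$, and the $E_i$ with $i\in O$. The following is proved in Appendix~\ref{app:graph}.

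\begin{prop}
\label{prop:graph}
Under the hypotheses of Proposition~\ref{prop:deliver}, there is an integer $N\ge1$ such that for every $J\subseteq[n]$ some finite graph $G$ has the following properties.
\begin{enumerate}
\item[(a)] Each $E_i$, $i\in P$, has at most $Ck^6N/s$ edges, and at most $Ck^6Nm/s$ edges lie outside $E_0$.
\item[(b)] If $j\in J$, at least $2N$ secret edges each lie on a cycle of $G[B_j]$ that has no other secret edge.
\item[(c)] If $j\notin J$, at most $N/2$ secret edges lie on cycles of $G[B_j]$.
\item[(d)] For every $j$ and $i\in P\setminus B_j$, at most $N/(2s)$ edges of $E_i$ lie on cycles of $G[B_j\cup\{i\}]$.
\end{enumerate}
\end{prop}

Let $G_a$ be this graph for $J=J_a$. Take $|\F|$ larger than $nN$ and than the number of edges of every $G_a$. A \emph{flow} is an assignment $z$ of elements of $\F$ to the edges whose sum at every vertex is zero. In characteristic two, the indicator of a cycle is a flow. Every edge in the support of a flow lies on a cycle of that support, since summing over one side of a bridge shows that the bridge has value zero.

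Let $\mathcal Z_a$ be the space of flows of $G_a$ that satisfy $\lfloor N/(2s)\rfloor$ Vandermonde parity checks on each $E_i$, and $\lfloor N/2\rfloor$ such checks on $E_*$. A flow in $\mathcal Z_a$ with at most $N/(2s)$ nonzero values on $E_i$ vanishes on $E_i$. One with at most $N/2$ nonzero values on $E_*$ vanishes on $E_*$.

\emph{Encoding.} Attach a symbol $y_e$ to each edge. Ground edges get $0$. The edges of $E_i$, in all $r$ graphs together, get distinct coordinates of $w_i$. This is possible by (a) and $Ck^6r\le s$. The secret edges of $G_a$ get the entries of $\Phi_a\sigma_a$, for an $|E_*|\times N$ matrix $\Phi_a$ chosen below. The sender transmits a basis of the linear forms $\sum_ez_ey_e$, $z\in\mathcal Z_a$, for each $a$. By (a), the length is at most $Ck^6rm/s$.

\emph{Property 1.} Let $j\in J_a$. The cycles in (b) span a space of $2N$ dimensions of flows on $G_a[B_j]$, on which restriction to $E_*$ is injective. The parity checks impose at most $s\cdot N/(2s)+N/2=N$ conditions on it. So $\mathcal Z_a$ contains $N$ such flows whose restrictions to $E_*$ form a matrix $M_j$ of rank $N$. User $j$ knows their pad symbols and obtains $M_j\Phi_a\sigma_a$. The product of $\det(M_j\Phi_a)$ over $j\in J_a$ is a nonzero polynomial in the entries of $\Phi_a$, of degree at most $nN<|\F|$. Choose $\Phi_a$ where it does not vanish.

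\emph{Property 2.} A combination of transmitted symbols is given by flows $z^a\in\mathcal Z_a$, whose values on pad edges are exactly its coefficients on the pad coordinates. Suppose it involves no pad outside $B_j\cup\{i\}$, where $i\in P\setminus B_j$. Then $z^a$ is supported on cycles of $G_a[B_j\cup\{i\}]$, so it vanishes on $E_i$ by (d). Thus $z^a$ is supported on cycles of $G_a[B_j]$. If $j\notin J_a$, it also vanishes on $E_*$ by (c). \hfill$\square$

\section{Proof of Proposition~\ref{prop:spread}}
\label{app:conv}

For $j\in J$ choose $d_j\in D_j\setminus F_l$. Start from $F_l\cup\{d_j\}$ and add the elements of $A_j\setminus F_l$ in a fixed order. By~\eqref{eq:dec} and~\eqref{eq:priv}, the increments of $\nu$ add up to
\[
\nu(F_l\cup A_j)+1-\nu(F_l)\ge1.
\]
Scale them down to a probability distribution $\mu_j$ on $A_j\setminus F_l$. Since increments do not decrease when the base set grows, every $S\supseteq F_l$ satisfies
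\begin{equation}
\nu(S\cup A_j\cup\{d_j\})-\nu(S)\ge1-\mu_j(S).
\label{eq:gain}
\end{equation}
If $j,j'$ are independent and uniform in $J$, then $\E\mu_j(A_{j'})\le\pi$ and $\E\mu_j(\{d_{j'}\})\le\Pr[d_{j'}\in A_j]\le\pi$.

Draw $j_0,j_1,\dots$ independently and uniformly from $J$. Put $S_0=F_l$ and $S_{a+1}=S_a\cup A_{j_a}\cup\{d_{j_a}\}$. Then $\E\mu_{j_a}(S_a)\le2\pi a$, and~\eqref{eq:gain} gives
\[
\ell\ge\nu(F_l)+\sum_{a\ge0}\max\{0,1-2\pi a\}\ge t+\frac1{4\pi}.
\]
This proves the proposition. \hfill$\square$

\section{Proof of Proposition~\ref{prop:graph}}
\label{app:graph}

A secret edge will join two copies of a graph in which a small fraction $\gamma$ of the vertices are grounded. The copies share their grounding only at the ends of long paths that belong to users in $J$. Such a user reaches the ground on both sides with probability of order $\gamma$. All other cycles need further coincidences.

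\subsection{Construction}
Set $\lambda=1-1/k$ and
\begin{gather*}
\Delta=\lceil m/s\rceil+1\ge3,\quad M=\lceil(\Delta-1)(s+1)/\lambda\rceil\ge m,\\
\theta=\varepsilon_0^2k^{-3},\quad\gamma=\varepsilon_0^3k^{-4},\quad U=\theta\gamma k=\varepsilon_0^5k^{-6}.
\end{gather*}
Let $O$ be $B_j$ or $B_j\cup\{i\}$. From~\eqref{eq:hyp}, $s\ge2k$ and $M\le(\Delta-1)(s+2)/\lambda$, we get
\begin{gather}
1-3/k\le(\Delta-1)|O|/M\le\lambda,\label{eq:crit}\\
(\Delta-1)|O\cap B_l|/M\le\rho\quad(l\ne j).\label{eq:other}
\end{gather}
Choose an integer $R\ge2^{20}/U$ with $2\lambda^R\le\varepsilon_0U$; in particular $R>2k$. Let $\Gamma$ be a finite $\Delta$-regular graph of girth greater than $4R$. Such graphs exist for every degree and girth~\cite{ES}.

A \emph{configuration} $\omega$ consists of
\begin{itemize}
\item a color $c(e)\in[M]$ for every edge $e$ of $\Gamma$;
\item labels $f(x)\in[1/\gamma]$ and $h(x)\in[1/\theta]$ for every vertex $x$;
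\item spare labels $f_v(x)\in[1/\gamma]$ and $h_v(x)\in[1/\theta]$ for every ordered pair of vertices $(v,x)$;
\item one further bit.
\end{itemize}
Let $\Omega$ be the set of all configurations. Probabilities refer to a uniform $\omega\in\Omega$, whose entries are independent.

Let $T_v$ be the set of vertices joined to $v$ by a path whose length is in $[k+1,2k]$ and whose colors all lie in one set $B_l$ with $l\in J$. The \emph{twin} $\omega^v$ is obtained by flipping the bit, exchanging $f(x)$ with $f_v(x)$ for all $x\notin T_v$, and exchanging $h(x)$ with $h_v(x)$ for all $x\ne v$. The colors, $T_v$ and $h(v)$ are unchanged. Hence $(\omega^v)^v=\omega\ne\omega^v$.

The graph $G$ has a vertex $o$, the vertices $(\omega,x)$, and
\begin{itemize}
\item an edge of $E_i$ between $(\omega,x)$ and $(\omega,y)$ whenever $xy$ is an edge of $\Gamma$ with color $i\in P$;
\item a ground edge between $o$ and $(\omega,x)$ if $f(x)=1$;
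\item one secret edge between $(\omega,v)$ and $(\omega^v,v)$ if $h(v)=1$.
\end{itemize}
Put $\Lambda=|\Omega||V(\Gamma)|/2$ and $N=\lfloor2^{-19}\Lambda U\rfloor$. These do not depend on $J$. As $|V(\Gamma)|\ge R$, we have $N\ge2^{-20}\Lambda U$. Now $|E_*|=\theta\Lambda$ and
\begin{equation}
|E_i|=\Lambda\Delta/M\le1.5\Lambda/s,\label{eq:Ei}
\end{equation}
which give (a).

\subsection{Cluster estimates}
Fix $O$ as above, and call an edge of $\Gamma$ \emph{open} if its color is in $O$. A \emph{cluster} is a component of the open edges.

Fix an edge $e$ of $\Gamma$. Let $Q_1,Q_2$ be the clusters of its endpoints in $\Gamma-e$. Call $e$ \emph{long} if an open path of length $R$ in $\Gamma-e$ starts at one of its endpoints. By~\eqref{eq:crit}, this has probability at most $2\lambda^R\le\varepsilon_0U$. Let $Z_1,Z_2$ count the open paths in $\Gamma-e$ of length $0,\dots,R-1$ from the two endpoints. By the girth, $Z_1$, $Z_2$ and $c(e)$ are independent. If $e$ is not long, then $Q_1,Q_2$ are disjoint and $|Q_a|\le Z_a$ for $a=1,2$.

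We have the tree-graph bounds (cf.~\cite{AN})
\begin{equation}
\E Z_a\le k,\quad\E Z_a^2\le k^3,\quad\E Z_a^3\le3k^5.
\label{eq:mom}
\end{equation}
Indeed, the path count to a given depth is $1$ plus $\Delta-1$ independent terms. Each term is a copy of the count to one less depth with probability $|O|/M$, and is zero otherwise. Expanding the powers, the moments $m_1,m_2,m_3$ at one depth and $m_1',m_2',m_3'$ at the next satisfy
\begin{gather*}
m_1'\le1+\lambda m_1,\qquad m_2'\le\lambda m_2+(m_1')^2,\\
m_3'\le\lambda m_3+3\lambda m_2m_1'+(m_1')^3,
\end{gather*}
and~\eqref{eq:mom} follows by induction. With $Z=Z_1+Z_2$, we obtain
\begin{equation}
\begin{gathered}
\E Z^2\le4k^3,\qquad\E Z_1Z_2\le k^2,\\
\E Z_1Z_2Z\le2k^4,\qquad\E Z_1Z_2Z^2\le8k^6.
\end{gathered}
\label{eq:mixed}
\end{equation}

An \emph{exit} of a set $\{\omega\}\times Q$ is a ground or secret edge incident to it. If $Q$ is a cluster, exits are the only edges of $G[O]$ that leave this set. A cycle that uses one of them must therefore use a second.

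For $v$ in a cluster $Q$, let $\mathcal S_v$ be the event that $f_v(x)=1$ or $h_v(x)=1$ for some $x\in Q$. Given the colors, the events $\mathcal S_v$ are independent of each other and of $f,h$, and each has probability at most $2\theta|Q|$. If the secret edge at $(\omega,v)$ lies on a cycle of $G[O]$, then $\{\omega^v\}\times Q$ has another exit. By the definition of the twin,
\begin{equation}
\mathcal S_v\text{ occurs, or }f(x)=1\text{ for some }x\in Q\cap T_v.
\label{eq:twin}
\end{equation}

\subsection{Property (b)}
Let $j\in J$ and $O=B_j$, and fix a vertex $v$. Let $Y$ be the number of vertices joined to $v$ by an open path of length in $[k+1,2k]$. They all lie in $T_v$. By~\eqref{eq:crit} and the girth,
\[
\E Y\ge k(1-3/k)^{2k}\ge\mathrm{e}^{-12}k.
\]
Taking $e$ incident to $v$, we have $Y\le Z$, so $\E Y^2\le4k^3$.

Suppose $h(v)=1$, and $f(x)=1$ for one of these vertices $x$. Then $x$ is grounded in both $\omega$ and $\omega^v$. The two ground edges, the two copies of the path, and the secret edge form a cycle as in (b). By inclusion--exclusion, this has probability at least
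\[
\theta\big(\gamma\E Y-\tfrac12\gamma^2\E Y^2\big)\ge U(\mathrm{e}^{-12}-2\gamma k^2)\ge2^{-18}U.
\]
Each secret edge arises from two pairs $(\omega,v)$. So at least $2^{-18}\Lambda U\ge2N$ secret edges qualify.

\subsection{Property (c)}
Let $j\notin J$ and $O=B_j$. Fix $v$, its cluster $Q$, and an edge $e$ incident to $v$. If there is a secret edge at $(\omega,v)$ and it lies on a cycle, then~\eqref{eq:twin} holds and $\{\omega\}\times Q$ has another exit. Given the colors, the probability of this is at most
\[
\theta\big((2\theta|Q|)^2+\gamma|Q\cap T_v|\big).
\]
Suppose $e$ is not long. Then $|Q|\le Z$, and each $x\in Q\cap T_v$ is joined to $v$ by an open path of length at most $R$. By the girth, this is the path that puts $x$ in $T_v$. Its colors thus lie in $O\cap B_l$ for some $l\ne j$. By~\eqref{eq:other}, the expected number of such paths is at most $1.5nk\rho^k\le\varepsilon_0$.

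Allowing for long $e$, the total probability is at most
\[
16\theta^3k^3+\theta\gamma\varepsilon_0+\varepsilon_0U\le18\varepsilon_0U.
\]
Hence at most $18\varepsilon_0U\Lambda\le N/2$ secret edges lie on cycles.

\subsection{Property (d)}
Let $O=B_j\cup\{i\}$. Fix an edge $e$ of $\Gamma$ and condition on $c(e)=i$. Suppose $e$ is not long, so that its cluster $Q$ is the disjoint union of $Q_1$ and $Q_2$. A cycle of $G[O]$ through the copy of $e$ in $\omega$ uses an exit of $\{\omega\}\times Q_1$ and an exit of $\{\omega\}\times Q_2$. We distinguish three cases, according to which sides contain a vertex with $f(x)=1$. The probabilities are conditional on the colors.

\begin{enumerate}
\item \emph{Both sides do.} This has probability at most $\gamma^2Z_1Z_2$.

\item \emph{Exactly one side does.} The cycle uses a secret edge at some $v$ on the other side. By~\eqref{eq:twin}, either $\mathcal S_v$ occurs, or $T_v$ contains a grounded vertex on the side opposite to $v$. The probability is at most
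\[
4\gamma\theta^2Z_1Z_2Z+\gamma\theta Y',
\]
where $Y'$ counts the ordered pairs $(v,x)$ on opposite sides with $x\in T_v$.

\item \emph{Neither side does.} The cycle uses secret edges at some $v_1\in Q_1$ and $v_2\in Q_2$. By~\eqref{eq:twin}, both $\mathcal S_{v_1}$ and $\mathcal S_{v_2}$ occur. The probability is at most $4\theta^4Z_1Z_2Z^2$.
\end{enumerate}

Set $Y'=0$ when $e$ is long. A pair counted by $Y'$ is joined by an open path through $e$ of length below $2R$. By the girth, this is the path that puts $x$ in $T_v$. So its length is in $[k+1,2k]$, and its colors lie in $O\cap B_l$ for some $l$. Here $l\ne j$, because $i\notin B_j$. There are $2a(\Delta-1)^{a-1}$ directed paths of length $a$ through $e$, and~\eqref{eq:other} gives
\[
\E Y'\le n\sum_{a=k+1}^{2k}2a\rho^{a-1}\le4nk^2\rho^k\le\varepsilon_0k.
\]
Using~\eqref{eq:mixed} and allowing for long $e$, the fraction of $E_i$ that lies on cycles is at most
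\[
\gamma^2k^2+8\gamma\theta^2k^4+\varepsilon_0U+32\theta^4k^6+\varepsilon_0U\le5\varepsilon_0U.
\]
By~\eqref{eq:Ei}, these are at most $7.5\varepsilon_0U\Lambda/s\le N/(2s)$ edges. \hfill$\square$

\end{document}
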